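\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bs}{\vec{\sigma}}

\title{Optimality of Sampling under Modular Updates and Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear sketches are essentially optimal for streams of modular updates. We ask what is optimal if the stream may also swap two coordinates, and show that the answer is uniform sampling. Any algorithm for a problem on $\Z_p^n$ that uses $c=o(n)$ bits can be replaced by one that sees only the sum of the coordinates and $k$ uniformly random coordinates, where $k\log(en/k)\le(1+\eps)c$. For fixed $p$ this matches the cost of maintaining such a sample, including the leading constant. The algorithm only has to be correct on streams of length $O(n\log n)$, or $O(n)$ if $c\le n^{0.99}$, whatever the modulus. The result extends to every finite abelian group with an action of $S_n$, for example to graph streams in which vertices can be renamed.
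\end{abstract}

\section{Introduction}

Almost all known algorithms for streams with insertions and deletions are linear sketches, and a line of work starting with~\cite{G08,LNW14} explains why. For updates modulo $p$, Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} proved that a $c$-bit algorithm for streams of length $\Omega(n^2\log p)$ yields a linear sketch of dimension $O(c)$.

In this model the data never moves: a coordinate changes its value but keeps its name. Arrays, however, get rearranged, and vertices get renamed. We therefore add the simplest update that moves data, a \emph{swap} of two coordinates, and ask which algorithms survive. A linear sketch does not, because the algorithm would have to remember where each coefficient has gone. Two things clearly do. One can keep the sum of all coordinates, and one can follow a few entries as they move. We prove that nothing else is useful.

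\paragraph{Sampling for binary data.}
A vector $x\in\F_2^n$ starts at $0$. Each update either adds a value to one coordinate or exchanges two coordinates. At the end the algorithm must solve a \emph{problem} about $x$. Formally, a problem assigns a loss in $[0,1]$ to each pair of a vector and an output, and the \emph{error} of an algorithm is its worst-case expected loss. This covers total and partial functions, approximation and search. We count only the memory kept between updates, and random bits are free. Logarithms are in base $2$.

\begin{definition}\label{def:sampler}
A \emph{sampler of size $k$} is a randomized procedure whose only input is a uniformly random $k$-element set $U\subseteq[n]$, the values $(x_i)_{i\in U}$, and the sum $x_1+\dots+x_n$.
\end{definition}

\begin{theorem}\label{thm:f2}
For every $\eps>0$ there is a $K$ such that the following holds for $1\le c\le n/K$. Suppose that a $c$-bit algorithm solves a problem on $\F_2^n$ with error $\delta$ on all streams of at most $Kn\log n/\log(n/c)$ additions and swaps. Then the problem has a sampler with error $\delta+\eps$ whose size $k$ satisfies
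\[
k\log(en/k)\le(1+\eps)c .
\]
Conversely, a sampler of size $k$ gives an algorithm with the same error that uses at most $k\log(en/k)+k+2$ bits, on streams of any length.
\end{theorem}

Up to the slack $\eps$ in the error, a problem that needs $k=o(n)$ samples thus has space complexity $(1+o(1))\,k\log(en/k)+O(1)$. If $c>n/K$, then $k=n$ satisfies $k\log(en/k)=O(c)$, so up to constant factors the characterization holds for all $c$.

For example, testing whether $x=0$ takes $O(1)$ bits without swaps and $\Omega(n)$ bits with them, since a sampler must tell $0$ from vectors of weight two. Estimating the Hamming weight to within $\alpha n$, where $n^{-1/2}\le\alpha\le 1/10$, takes $\Theta(\alpha^{-2})$ samples even when its parity is known. Its space complexity is therefore $O(\alpha^{-2})$ without swaps and $\Theta(\alpha^{-2}\log(2+\alpha^2n))$ with them, although a swap never changes the weight.

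\paragraph{Extensions to updates modulo $p$.}
Definition~\ref{def:sampler} makes sense over $\Z_p$. Neither the number of samples nor the length of the stream depends on the modulus.

\begin{theorem}\label{thm:fp}
Theorem~\ref{thm:f2} holds over $\Z_p^n$ for every integer $p\ge2$, with the same $K$. In the converse the space bound becomes $k\log(en/k)+(k+1)\log p+1$.
\end{theorem}

\paragraph{Extensions to graphs.}
Now let $x$ be a graph on $n$ vertices with edge weights in $\Z_p$. An update either adds a value to one edge or exchanges the names of two vertices. A \emph{vertex sampler of size $k$} sees $k$ uniformly random vertices, the weighted subgraph they induce, their weighted degrees modulo $p$, and the total weight modulo $p$.

\begin{theorem}\label{thm:graph}
For every $\eps>0$ there is a $K$ such that, for all $p$ and $1\le c\le n/K$, a $c$-bit algorithm with error $\delta$ on graph streams of length at most $Kn^2\log n/\log(n/c)$ yields a vertex sampler with error $\delta+\eps$ and size $k\le(1+\eps)c/\log(n/c)$. Conversely, a vertex sampler of size $k$ can be run in $\log\binom nk+O((k^2+1)\log p)$ bits.
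\end{theorem}

So for fixed $p$, the problems solvable in $O(\log n)$ space are those solvable from a constant number of random vertices. For large $k$ it may be wasteful to store the whole induced subgraph. In Section~\ref{sec:sketch} we show that the right remedy is a linear sketch of what the sampler sees. For fixed $p$ and $c\le n^{0.99}$, such sketches are optimal up to a constant factor.

Theorems~\ref{thm:f2}, \ref{thm:fp} and~\ref{thm:graph} are special cases of Theorem~\ref{thm:main}, which applies to any finite abelian group on which $S_n$ acts.

\paragraph{Techniques.}
As in~\cite{HLY19}, we cut the stream into batches, give each batch to a player, and condition on the messages. Our players alternately apply a random permutation and add a random vector. The last player turns the resulting random mask into $x$. It suffices to show that, given the messages and all the permutations, the mask is nearly uniform apart from its sum and $k$ of its entries.

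Think of the entries as cards that are shuffled in each of $r$ rounds. The permutation players reveal about $cr$ bits in total, while fixing the whole trajectory of one card takes about $r\log n$ bits. We fix the trajectories of a few cards, so that those of all other cards are jointly spread over about $c$ positions per round, or slightly more. Each fixed card then accounts for nearly $r\log(n/c)$ bits. Treating whole trajectories at once is what gives the leading constant.

Next we sort the characters by the set of other cards on which they depend. If this set is large, the character has a large orbit, and the shuffles almost never line it up with the large Fourier coefficients of the addition players. For small sets we prove a level inequality (Lemma~\ref{lem:level}). It bounds $L^1$ norms of whole components instead of single Fourier coefficients, and its proof uses symmetry in place of independent coordinates. This is why the modulus and the dimension disappear from the bounds.

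\paragraph{Previous work.}
The reductions from streaming to sketching in~\cite{G08,LNW14,AHLW16,HLY19}, the separations of Kallaugher and Price~\cite{KP20}, and the recent reduction of Jiang, Liu and Yu~\cite{JLY26} for integer streams of polynomial length all concern commuting updates. Among works on other updates, Andoni, Goldberger, McGregor and Porat~\cite{AGMP13} design sketches that support cyclic shifts, and Lohrey, L\"uck, Thumm and Xochitemol~\cite{LLTX22} study streaming word problems in groups. We know of no earlier characterization of the algorithms that tolerate swaps. Keevash and Lifshitz~\cite{KL23} find large point stabilizers inside powers of dense sets of permutations. Their theorem is similar in spirit to our tracking of a few cards, but it loses a constant factor in the logarithm of the density, and we do not use it.

Several of our tools are borrowed. The passage from a transcript to a convolution of dense sets is from~\cite{HLY19}. Claim~\ref{clm:spread} is the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW17}, applied to trajectories. Level inequalities go back to~\cite{KKL88}. They were combined with hidden matchings in~\cite{GKKRW07,VY11,KK19}, and also with such partitions in~\cite{FMW25}, to prove lower bounds for specific problems. Supports of symmetric objects are standard in finite model theory~\cite{BGS99}. The fact that shuffled additive shares reveal only their sum is due to Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{IKOS06}.

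\section{Sampling over abelian groups with an action of $S_n$}\label{sec:main}

\subsection{Model}

Let $V$ be a finite abelian group on which $S_n$ acts by automorphisms. Problems on $V$ and their error are defined as in the introduction.

\paragraph{One-way broadcasting.}
An \emph{$r$-round protocol} has $2r+1$ players with shared randomness. In round $t\in[r]$, a \emph{permutation player} holding $\pi_t\in S_n$ speaks, followed by an \emph{addition player} holding $y_t\in V$. Each of them broadcasts $c$ bits, which may depend on that player's input and on all earlier messages. The last player holds $(\pi_{r+1},y_{r+1})$, sees all messages, and produces the output. The loss is evaluated at $x^{(r+1)}$, where
\[
x^{(0)}=0,\qquad x^{(t)}=\pi_t x^{(t-1)}+y_t .
\]

\paragraph{Samplers.}
For $T\subseteq[n]$, let $\Alt(T^c)$ be the group of even permutations that fix every element of $T$. Define the subgroup
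\[
W_T=\langle \pi v-v:\ v\in V,\ \pi\in\Alt(T^c)\rangle\le V .
\]
A character of $V$ is trivial on $W_T$ exactly when it is fixed by $\Alt(T^c)$. Note that $\sigma W_T=W_{\sigma T}$ for $\sigma\in S_n$, and that $W_{T'}\subseteq W_T$ if $T\subseteq T'$. A \emph{sampler of size $k$} for $V$ receives a uniformly random $k$-set $U$ and the coset $x+W_U$. We check in Section~\ref{sec:concrete} that this agrees with the earlier definitions.

\paragraph{Simulation theorem.}
The following is our main result. None of its parameters depends on $V$.

\begin{theorem}\label{thm:main}
For every $0<\eps\le1/8$ there is a $K$ such that the following holds for all integers $n,c$ with $1\le c\le n/K$. Put
\[
\lambda=\log(n/c),\qquad r=\left\lceil\frac{8\log n}{\eps^2\lambda}\right\rceil,\qquad k=\left\lfloor\frac{(1+4\eps)c}{\lambda}\right\rfloor .
\]
If a problem on $V$ has an $r$-round protocol with $c$ bits per message and error $\delta$, then it has a sampler of size $k$ with error $\delta+4\eps$.
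\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
b=c+\lceil\log(r/\eps)\rceil,\qquad \kappa=c\,(n/c)^{\eps}.
\]
Since $\log n/\lambda\le1+\log c\le c$, we have $r=O_\eps(c)$ and $b=O_\eps(c)$. Taking $K$ large, we may therefore assume that
\begin{equation}\label{eq:param}
n-k\ge100b,\qquad n\ge 2/\eps,\qquad \frac{720b}{\kappa}\le2^{-\eps\lambda/2},\qquad \log\frac{n}{e\kappa}\ge(1-2\eps)\lambda .
\end{equation}
Also $r\ge8/\eps^2$, so $\eps^2\ge2^{-\eps cr}$.

\paragraph{The inputs.}
Choose $\pi_1,\dots,\pi_r\in S_n$ and $y_1,\dots,y_r\in V$ uniformly and independently. Put
\[
\sigma_t=\pi_t\cdots\pi_1,\qquad \bs=(\sigma_1,\dots,\sigma_r),\qquad z=\sum_{t=1}^r\sigma_t^{-1}y_t .
\]
Then $x^{(r)}=\sigma_rz$. Given $x\in V$, draw one more independent uniform permutation $\sigma$, and give the last player
\begin{equation}\label{eq:last}
\pi_{r+1}=\sigma\sigma_r^{-1},\qquad y_{r+1}=x-\sigma z .
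\end{equation}
Now $x^{(r+1)}=x$, so the expected loss is at most $\delta$. The transcript of the first $2r$ players does not depend on $x$ or $\sigma$.

Fix the shared randomness. The inputs that lead to a given transcript form a product set, and $(\pi_1,\dots,\pi_r)\mapsto\bs$ is a bijection. So, given the transcript, $\bs$ is uniform on a set $P\subseteq S_n^r$, each $y_t$ is uniform on a set $A_t\subseteq V$, and $\bs,y_1,\dots,y_r$ are independent.

Let $\beta$ and $\alpha_t$ be the densities of $P$ and $A_t$. The transcript has probability $\beta\prod_t\alpha_t$. Given the earlier messages, a player has at most $2^c$ possible messages, and the densities of the corresponding sets add up to $1$. Summing over the messages from last to first gives $\E[1/\beta]\le2^{cr}$ and $\E[1/\alpha_t]\le2^c$. By Markov's inequality, with probability at least $1-2\eps$,
\begin{equation}\label{eq:dense}
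\beta\ge\eps2^{-cr}\qquad\text{and}\qquad\alpha_t\ge2^{-b}\ \text{ for all }t .
\end{equation}
Fix a transcript that satisfies~\eqref{eq:dense}.

\paragraph{Trajectories.}
For $S\subseteq[n]$, write $\bs|_S=(\sigma_t(i))_{t\in[r],\,i\in S}$.

\begin{claim}\label{clm:spread}
All but an $\eps$ fraction of $P$ can be partitioned into pieces $Q$, each with a set $T\subseteq[n]$ and a value $a$, such that:
\begin{enumerate}
\item[(i)] $|T|\le k$, and $\bs|_T=a$ for all $\bs\in Q$.
\item[(ii)] $Q$ has density at least $2^{-2cr}$ in $\{\bs\in S_n^r:\bs|_T=a\}$.
\item[(iii)] For all $S\subseteq T^c$ and all $a'$, we have $\Pr_{\bs\in Q}[\bs|_S=a']\le\kappa^{-r|S|}$.
\end{enumerate}
\end{claim}

\begin{proof}
Start with $P'=P$ and repeat the following while $|P'|\ge\eps|P|$. Choose $(T,a)$ with $|T|$ as large as possible such that $Q=\{\bs\in P':\bs|_T=a\}$ has size at least $\kappa^{-r|T|}|P'|$. The empty set qualifies, so there is such a choice. Remove $Q$ from $P'$.

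Property (iii) follows from the maximality of $T$. Let $s=|T|$. We have $|P'|\ge\eps^22^{-cr}(n!)^r$ and $n!/(n-s)!\ge(n/e)^s$. Hence the density in (ii) is
\[
\frac{|Q|}{((n-s)!)^r}\ \ge\ \eps^22^{-cr}\Big(\frac{n}{e\kappa}\Big)^{rs}\ \ge\ 2^{-(1+\eps)cr}\,2^{(1-2\eps)\lambda rs}.
\]
This proves (ii). A density is at most $1$, so $s\le\frac{(1+\eps)c}{(1-2\eps)\lambda}\le\frac{(1+4\eps)c}{\lambda}$, which proves (i).
\end{proof}

\paragraph{Fourier analysis.}
Norms and convolutions on $V$ are taken with respect to the uniform probability measure. For a character $\chi$, let $\widehat g(\chi)=\E_v[g(v)\overline{\chi(v)}]$. A \emph{density function} is a nonnegative function with mean $1$.

Let $T\subseteq[n]$ have size at most $k$, and put $\Omega=T^c$ and $d=8b$. Say that $S\subseteq\Omega$ \emph{supports} a character $\chi$ if $\chi$ is fixed by $\Alt(\Omega\setminus S)$. The alternating groups of two sets that share at least two points generate the alternating group of their union. Therefore
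\begin{equation}\label{eq:cap}
\text{if $S$ and $S'$ support $\chi$ and $|S\cup S'|\le|\Omega|-2$, then $S\cap S'$ supports $\chi$.}
\end{equation}
Call $\chi$ \emph{local} if it is supported by a set of size at most $d$. By~\eqref{eq:cap}, a local character has a smallest support $\supp(\chi)$, which is contained in each of its supports of size at most $d$. The other characters have large orbits, by the following classical fact.

\begin{lemma}[{\cite[Theorem 5.2B]{DM96}}]\label{lem:orbit}
Let $|\Omega|\ge100$ and $d+1\le|\Omega|/4$. Every subgroup of $\Sym(\Omega)$ of index less than $\binom{|\Omega|}{d+1}$ contains $\Alt(\Omega\setminus S)$ for some $S$ with $|S|\le d$.
\end{lemma}

Let $u_R$ be the density function of the uniform distribution on $W_R$. For $S\subseteq\Omega$ with $|S|\le d$, define
\[
e^T_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,u_{T\cup R}.
\]
The coefficient $\widehat{u_{T\cup R}}(\chi)$ is $1$ if $R$ supports $\chi$, and $0$ otherwise. By inclusion--exclusion, $\widehat{e^T_S}(\chi)$ is $1$ if $\chi$ is local with $\supp(\chi)=S$, and $0$ otherwise. In particular $e^T_S*e^T_S=e^T_S$ and $e^T_\emptyset=u_T$. Moreover, $e^T_S$ is real and even, and $\|e^T_S\|_1\le2^{|S|}$.

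\begin{lemma}[Level inequality]\label{lem:level}
Let $\varphi\le2^b$ be a density function on $V$, and let $1\le j\le d$. Then
\[
\sum_{S\subseteq\Omega,\ |S|=j}\|e^T_S*\varphi\|_1^2\ \le\ \frac{(720b)^j}{j!}.
\]
\end{lemma}

\begin{proof}
For $|S|=j$, put $a_S=\|e^T_S*\varphi\|_1$ and $g_S=e^T_S*\mathrm{sign}(e^T_S*\varphi)$. Then $a_S=\E[\varphi g_S]$ and $|g_S|\le2^j$. Every character in the Fourier expansion of $g_S$ has smallest support $S$. Let $F=\sum_Sa_Sg_S$ and $q=2\lceil b/j\rceil$, so that $qj\le 2(b+j)\le18b$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_Sa_S^2=\E[\varphi F]\le2^{b/q}\|F\|_q\le 2^{j/2}\|F\|_q .
\end{equation}

We claim that $\E[g_{S_1}\cdots g_{S_q}]=0$ if some point lies in exactly one of the sets, say in $S_1$. Otherwise there are characters $\chi_1,\dots,\chi_q$ with $\supp(\chi_l)=S_l$ whose product is trivial. Then $\chi_1=\overline{\chi_2\cdots\chi_q}$ is supported by $S'=S_2\cup\dots\cup S_q$. As $|S_1\cup S'|\le18b$, \eqref{eq:cap} shows that the proper subset $S_1\cap S'$ of $S_1$ supports $\chi_1$. This is a contradiction.

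Let $(\xi_i)_{i\in\Omega}$ be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Then $\E\xi_i=0$, $\E\xi_i^2=1$, and $\E\xi_i^s\ge1$ for all $s\ge2$. Write $\xi^S=\prod_{i\in S}\xi_i$. The expectation $\E[\xi^{S_1}\cdots\xi^{S_q}]$ is $0$ if some point lies in exactly one of the sets, and at least $1$ otherwise. Since $q$ is even and $a_S\ge0$, comparing term by term gives
\[
\|F\|_q^q\le2^{jq}\,\E\Big(\sum_Sa_S\xi^S\Big)^q .
\]
A function $G$ of degree $j$ on a product space whose factors have all atoms of mass at least $1/5$ satisfies $\|G\|_q\le(5q)^{j/2}\|G\|_2$, by hypercontractivity~\cite[Theorem 10.21]{OD14}. Hence $\|F\|_q\le(20q)^{j/2}(\sum_Sa_S^2)^{1/2}$. Substituting this into~\eqref{eq:holder} gives
\[
\sum_Sa_S^2\le(40q)^j\le(720b/j)^j\le(720b)^j/j!\,.\qedhere
\]
\end{proof}

\paragraph{Mixing.}
Let $\varphi_t\le2^b$ be the density function of $y_t$, and put $\varphi_t^{\sigma_t}(v)=\varphi_t(\sigma_tv)$. Given the transcript and $\bs$, the density function of $z$ is
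\[
\psi=\varphi_1^{\sigma_1}*\dots*\varphi_r^{\sigma_r}.
\]

\begin{claim}\label{clm:mix}
For every piece $Q$ from Claim~\ref{clm:spread}, with its set $T$, we have $\E_{\bs\in Q}\|\psi-u_T*\psi\|_1\le2\eps$.
\end{claim}

\begin{proof}
Let $\psi_{\rm high}$ be the part of the Fourier expansion of $\psi$ on characters that are not local. Then
\[
\psi-u_T*\psi=\sum_{S\subseteq\Omega,\ 1\le|S|\le d}e^T_S*\psi\ +\ \psi_{\rm high}.
\]

\emph{Local characters.} The set $T_t=\sigma_tT$ is the same for all $\bs\in Q$. For $S'\subseteq T_t^c$, put $a_t(S')=\|e^{T_t}_{S'}*\varphi_t\|_1$. Since $e^T_S$ is idempotent and $\sigma_tW_R=W_{\sigma_tR}$,
\[
\|e^T_S*\psi\|_1\le\prod_{t=1}^r\|e^T_S*\varphi_t^{\sigma_t}\|_1=\prod_{t=1}^ra_t(\sigma_tS).
\]
Let $|S|=j$. Each $j$-set is the image of $j!$ injections of $S$. So property (iii) and Lemma~\ref{lem:level}, applied with $T_t$ in place of $T$, give
\[
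\E_{\bs\in Q}\prod_{t=1}^ra_t(\sigma_tS)^2\le\kappa^{-rj}\prod_{t=1}^r\Big(j!\sum_{|S'|=j}a_t(S')^2\Big)\le\Big(\frac{720b}{\kappa}\Big)^{rj}\le2^{-\eps\lambda rj/2}\le n^{-4j}.
\]
The last two steps use~\eqref{eq:param} and the choice of $r$. By Cauchy--Schwarz, the expected $L^1$ norms of the local terms add up to at most $\sum_{j\ge1}n^jn^{-2j}\le2/n\le\eps$.

\emph{Other characters.} By Parseval's identity,
\[
\|\psi_{\rm high}\|_2^2=\sum_{\chi\text{ not local}}\ \prod_{t=1}^r|\widehat{\varphi_t}(\chi\circ\sigma_t^{-1})|^2 .
\]
First let $\bs$ be uniform on the whole set $\{\bs\in S_n^r:\bs|_T=a\}$. Then the $\sigma_t$ are independent, and each is uniform on a coset of $\Sym(\Omega)$. If $\chi$ is not local, Lemma~\ref{lem:orbit} shows that its orbit under $\Sym(\Omega)$ has size at least $\binom{|\Omega|}{d+1}\ge2^{8b}$. So $\chi\circ\sigma_t^{-1}$ is uniform on at least $2^{8b}$ characters, and
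\[
\E|\widehat{\varphi_t}(\chi\circ\sigma_t^{-1})|^2\le2^{-8b}\|\varphi_t\|_2^2\le2^{-7b}.
\]
Use this for $t\ge2$, and use $\sum_\chi|\widehat{\varphi_1}(\chi\circ\sigma_1^{-1})|^2\le2^b$ for $t=1$. The expectation of $\|\psi_{\rm high}\|_2^2$ is then at most $2^{b-7b(r-1)}\le2^{-3br}$, as $r\ge2$. By property (ii), restricting $\bs$ to $Q$ multiplies this bound by at most $2^{2cr}$. Thus
\[
\E_{\bs\in Q}\|\psi_{\rm high}\|_1\le2^{-br/2}\le2^{-b}\le\eps .\qedhere
\]
\end{proof}

\paragraph{The sampler.}
Let $\omega$ consist of the shared randomness, the transcript and $\bs$. Let $T=T(\omega)$ be the set attached to the piece containing $\bs$. If~\eqref{eq:dense} fails or $\bs$ is in no piece, set $T=\emptyset$; this happens with probability at most $3\eps$.

Modify~\eqref{eq:last} by replacing $z$ with $z+w$, where $w$ is uniform on $W_T$. Statistical distance is half the $L^1$ distance of the density functions. So by Claim~\ref{clm:mix}, the joint law of $(\omega,z)$ moves by at most $3\eps+\eps$. For every $x$, the expected loss in the modified experiment is therefore at most $\delta+4\eps$.

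In this experiment the last player receives $x-\sigma z-\sigma w$, where $\sigma w$ is uniform on $W_{\sigma T}$. Given $(\omega,z,\sigma)$, the law of the output thus depends on $x$ only through $x+W_{\sigma T}$.

The sampler receives $U$ and $x+W_U$. It draws $\omega,z,w$ itself, extends $T$ to a $k$-set $T'$ by a fixed rule, and draws $\sigma$ uniformly subject to $\sigma T'=U$. Because $U$ is uniform, $\sigma$ is uniform and independent of $(\omega,z,w)$. The sampler picks any $x'\in x+W_U$ and runs the last player on $(\sigma\sigma_r^{-1},\,x'-\sigma(z+w))$. Since $W_U\subseteq W_{\sigma T}$, its output has the same law as in the modified experiment. This proves Theorem~\ref{thm:main}. \qed

\section{Sampling for arrays and graphs}\label{sec:concrete}

We now deduce Theorems~\ref{thm:f2}, \ref{thm:fp} and~\ref{thm:graph}.

\paragraph{From algorithms to samplers.}
A permutation is a product of fewer than $n$ swaps. Adding a vector takes at most $n$ updates, and adding a graph takes at most $\binom n2$. Batches can be padded to a fixed length by adding zeros. A streaming algorithm thus gives an $r$-round protocol, in which each player runs the algorithm on one batch and broadcasts its state. For $r$ as in Theorem~\ref{thm:main}, the stream has length $O_\eps(n\log n/\lambda)$ for arrays and $O_\eps(n^2\log n/\lambda)$ for graphs.

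Knowing $x+W_U$ is the same as knowing the values at $x$ of all characters fixed by $\Alt(U^c)$. In both settings, these are the linear forms whose coefficients are constant on the orbits of $\Alt(U^c)$ on the coordinates. Here $|U^c|\ge4$.
\begin{itemize}
\item For arrays, the orbits are the single points of $U$ and the set $U^c$. The coset amounts to $(x_i)_{i\in U}$ and $\sum_ix_i$.
\item For graphs, the orbits are the single pairs inside $U$, the set of pairs joining $u$ to $U^c$ for each $u\in U$, and the set of pairs inside $U^c$. The coset amounts to the induced subgraph on $U$, the degrees of the vertices of $U$, and the total weight.
\end{itemize}
Finally, $k\log(en/k)$ is increasing for $k\le n$. So for large $K$,
\[
k\log(en/k)\le(1+4\eps)\frac c\lambda\big(\lambda+\log(e\lambda)\big)\le(1+5\eps)c .
\]
Rescaling $\eps$ gives the forward directions of the three theorems.

\paragraph{From samplers to algorithms.}
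Start with a uniformly random $k$-set $U$. Store $U$ and the data that the sampler would see from $U$. An addition changes these data by known amounts. On a swap $\tau$, replace $U$ by $\tau U$ and rename the stored data accordingly. For any fixed stream the final $U$ is uniform, so the algorithm can run the sampler. The number of states is $\binom nkp^{k+1}$ for arrays and $\binom nkp^{\binom k2+k+1}$ for graphs. As $\binom nk\le(en/k)^k$, this gives the converse directions. \qed

\section{Symmetric sketches for groups of bounded exponent}\label{sec:sketch}

When $V/W_U$ is large, a sampler sees more than a $c$-bit algorithm can store. We close this gap by combining Section~\ref{sec:main} with the argument of~\cite{HLY19}.

\paragraph{Sketching.}
A \emph{symmetric $(k,m)$-sketch} is a distribution over tuples $(T,\chi_1,\dots,\chi_m,h)$. Here $|T|\le k$, each $\chi_i$ is a character fixed by $\Alt(T^c)$, and $h$ is a randomized post-processing function. On input $x$, the sketch draws an independent uniform $\sigma\in S_n$ and outputs
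\[
h\big(\sigma,\chi_1(\sigma^{-1}x),\dots,\chi_m(\sigma^{-1}x)\big).
\]
For graphs, this amounts to $m$ linear measurements of what a vertex sampler sees.

\paragraph{Simulation theorem.}
We extend the protocol by placing $N$ further addition players between round $r$ and the last player.

\begin{theorem}\label{thm:sketch}
Let $\eps,c,r,k$ be as in Theorem~\ref{thm:main}. There is an $N=O_\eps(c)$ such that every extended protocol with $c$ bits per message and error $\delta$ yields a symmetric $(k,O_\eps(c))$-sketch with error $\delta+6\eps$. Conversely, if $V$ has exponent $p$, a symmetric $(k,m)$-sketch can be run on streams of any length in $k\log n+m\log p+2$ bits.
\end{theorem}

For $c\le n^{0.99}$ we have $k\log n=O(c)$. So for bounded $p$, the sketch uses $O_\eps(c)$ bits, and symmetric sketches are optimal. For graphs this holds on streams of length $O_\eps(cn^2)$.

We use Chang's lemma. A set of characters is \emph{dissociated} if no nontrivial product of its elements with exponents in $\{-1,0,1\}$ is the trivial character.

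\begin{lemma}[\cite{C02}]\label{lem:chang}
If $\varphi$ is the density function of the uniform distribution on a subset of $V$ of density $\alpha$, and $\Lambda$ is dissociated, then $\sum_{\chi\in\Lambda}|\widehat\varphi(\chi)|^2=O(\log(2/\alpha))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Give the new players independent uniform inputs $y'_1,\dots,y'_N$. Put $z'=\sigma_r^{-1}\sum_iy'_i$, and use $z+z'$ in place of $z$ in~\eqref{eq:last}. Let $\omega$ include the new messages. The law of $z$ given $\omega$ is unchanged, and $z$ and $z'$ are independent given $\omega$.

Let $b'=c+\log(N/\eps)$, and choose $N=O_\eps(c)$ so that $2^{b'-(N-1)}\le\eps^2$. Given $\omega$, the $\sigma_r^{-1}y'_i$ are independent and uniform on subsets of $V$. As in~\eqref{eq:dense}, their density functions $\varphi'_i$ are all at most $2^{b'}$, except with probability $\eps$. Suppose that they are, and define
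\[
\Gamma=\Big\{\chi:\ \sum_{i=2}^N|\widehat{\varphi'_i}(\chi)|^2\ge\frac{N-1}2\Big\}.
\]
By Lemma~\ref{lem:chang}, a maximal dissociated subset of $\Gamma$ has size $O(b')$, and it generates $\langle\Gamma\rangle$. Let $H\le V$ be the annihilator of $\Gamma$. (In the exceptional case take $H=V$.) For $\chi\notin\Gamma$, the AM--GM inequality gives $\prod_{i\ge2}|\widehat{\varphi'_i}(\chi)|^2\le2^{-(N-1)}$. Hence
\[
\sum_{\chi\notin\langle\Gamma\rangle}\ \prod_{i=1}^N|\widehat{\varphi'_i}(\chi)|^2\le2^{b'-(N-1)}\le\eps^2 .
\]
So adding a uniform element of $H$ to $z'$ moves its law by at most $\eps$.

Make this change together with the change to $z$ from Section~\ref{sec:main}. The error is now at most $\delta+6\eps$. Given $(\omega,\sigma)$, the law of the output depends only on the coset $\sigma^{-1}x+(W_T+H)$. The annihilator of $W_T+H$ is a subgroup of $\langle\Gamma\rangle$, so it is also generated by $O(b')=O_\eps(c)$ characters. These characters are fixed by $\Alt(T^c)$, and their values at $\sigma^{-1}x$ determine the coset. This is the required sketch.

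For the converse, start with a uniform $\sigma$, and replace $\sigma$ by $\tau\sigma$ on each swap $\tau$. Store only the coset $\sigma\Alt(T^c)$, which is determined by $\sigma|_T$ and the sign of $\sigma$, and the $m$ values $\chi_i(\sigma^{-1}x)$. A swap leaves these values unchanged. Adding $v$ multiplies them by $\chi_i(\sigma^{-1}v)$, which depends only on $v$ and the stored coset. At the end, draw $\sigma'$ uniformly from that coset. Then $\sigma'$ is uniform on $S_n$ and $\chi_i(\sigma'^{-1}x)=\chi_i(\sigma^{-1}x)$, so we can apply $h$. There are at most $2n^kp^m$ states.
\end{proof}

\end{document}
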